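# Worst-Case Limits of Demand Selection with Nearest Neighbor Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najar, Barth and Strozecki solve vehicle routing under an emission quota in two layers. One layer selects the packages and assigns them to vehicles, and the other builds the routes. Their best method uses the Nearest Neighbor (NN) rule in the second layer. We show that, in the worst case, no improvement of the first layer can compensate for this choice. For a fixed number of identical vehicles, we construct instances with $d$ unit packages in the Euclidean plane that can all be delivered within the quota, while every assignment routed by NN delivers only $O(d/(\log d)^{0.3})$ of them. This remains true if the quota is multiplied by any constant. Conversely, in any metric with unit packages and a doubled quota, some assignment delivers an $\Omega(1/\log d)$ fraction of the optimum. The classical lower bounds for NN concern one run on a whole point set, whereas ours holds for all large subsets at once.

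## 1 Introduction

A transporter subject to an emission quota may be unable to serve all its customers, and must then decide which ones to keep. Najar, Barth and Strozecki [7] formalize this decision as the maximum feasible vehicle assignment problem (MFVA). They split it into an **assignment layer**, which gives each package to a vehicle or omits it, and a **routing layer**, which orders the packages of each vehicle.

Their methods based on vehicle assignments are simulated annealing (`VA-SA`) and the multi-agent learners EXP3 and LRI. These methods call the routing layer many times, so it is implemented by the fast NN rule. `VA-SA` obtains the best results in their experiments.

One may hope that a good assignment layer corrects the mistakes of NN. It sees the resulting routes, and it can steer them by omitting a package or moving it to another vehicle. We ask how much this can achieve when the assignment layer has unlimited computing power.

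**Related Works.** Rosenkrantz, Stearns and Lewis [9] proved that an NN tour on $n$ points of a metric space is at most $\frac12(\lceil\log_2 n\rceil+1)$ times longer than an optimal tour, and that the logarithmic order is attained. Further lower bounds are due to Johnson and Papadimitriou [6], Hurkens and Woeginger [5] and Pritchard [8]. The closest work is that of Hougardy and Wilde [4], whose simple planar example has ratio $\frac14\log_2 n-1$.

These analyses follow one run of NN on all the points. They give no bound once points may be removed, since a single removal can change the rest of the run. We know of no earlier unbounded lower bound that holds for every subset containing a constant fraction of the points.

We borrow three ideas. As in [4, 5], NN is made to leave a point behind and to return to it across a visited region. Substituting a metric into itself to control all its large subsets is a standard tool of metric Ramsey theory [1]. The fact that a dense set of leaves in a tree contains many complete branchings is also standard, in the spirit of Furstenberg and Weiss [3].

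**Our Contributions.** All our results are for packages of unit quantity.

- For all $m$ and $d$, we give a planar instance with $m$ identical vehicles in which all $d$ packages can be delivered within the quota $Q$. With quota $\alpha Q$, $\alpha\ge1$, every assignment routed by NN delivers $O\big(\alpha d\,(\ln(2m)/\ln d)^{0.3}\big)$ packages (Theorem 1).
- For one vehicle and infinitely many $d$, the ratio of NN in the plane remains $\Omega(\log d/\log\log d)$ when any $d/(\ln d)^{2.3}$ packages may be omitted (Theorem 2). This is optimal up to the factor $\log\log d$.
- In any metric and for any fleet, some assignment routed by NN delivers an $\Omega(1/\log d)$ fraction of the optimum with quota $2Q$ (Theorem 3).

Thus, for a fixed number of vehicles and a doubled quota, the worst-case fraction of the optimum achieved by the best assignment is $(\log d)^{-\Theta(1)}$.

The main new ingredient is a gadget that we call a *wall*. A wall of width $w$ forces NN to make a step of length $\Omega(w)$, although it is a straight line of unit cells with only $O(w^{0.695})$ defects. It works whatever nonempty set of points is kept in each cell.

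## 2 Problem Setting

An instance consists of a hub and $d$ destinations in a metric space, a fleet, and a quota $Q$. Each destination expects one unit, and several destinations may share a location. We write $|pq|$ for the distance between $p$ and $q$.

A **route** starts and ends at the hub. A **routing** gives a route to each vehicle, within its capacity. Its **emission** is the sum of the route lengths, weighted by the emission factors of the vehicles. The primary objective of MFVA is to deliver as many packages as possible with emission at most $Q$.

**Assignment Layer.** This layer maps each package to a vehicle or omits it. We place no restriction on how it does so.

**Routing Layer.** A sequence $p_0,\dots,p_s$ is **greedy** if
$$|p_ip_{i+1}|\le |p_ip_j|\qquad\text{for all } i<j.$$
The pairs $p_ip_{i+1}$ are its **steps**. An **NN route** follows a greedy sequence from the hub and then returns to the hub. An **NN routing** consists of NN routes.

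Given any vehicle assignment, the routing layer of [7] returns an NN routing. This is also the case when a full vehicle drops some of its packages, since the route is still greedy on those it delivers. It is therefore enough to prove lower bounds for all NN routings, and these hold for every way of breaking ties.

We use the golden ratio $\varphi=(1+\sqrt5)/2$ and the constant
$$\kappa=1-\log_2\varphi=0.3057\ldots$$

## 3 Trapping the Routing Layer

### 3.1 Roads, Links and Walls

In this section all points lie in the strip $\mathbb R\times[0,7]$. Writing $x(p)$ for the abscissa of $p$, we have
$$|x(p)-x(q)|\le |pq|\le |x(p)-x(q)|+7. \tag{1}$$

Column $c\in\mathbb Z$ has a **lower cell** $(c,c+1)\times[0,1]$ and an **upper cell** $(c,c+1)\times[6,7]$. A **pattern** of width $w$ is a set of cells in columns $0,\dots,w-1$. We write the concatenation of patterns, from left to right, as a product.

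The **road** $\mathrm{Road}(r)$ has width $r$ and consists of all $r$ lower cells. The **link** has width $150$. It consists of the lower cells of columns $12,15,18,\dots,147$ and the upper cell of column $15$, which we call its **island**.

Let $w_j=60\cdot2^j+30$, so that $w_1=150$ and $w_{j+1}=2w_j-30$. We define the **wall** $W_j$, of width $w_j$, by induction. The walls $W_0,W_1,W_2$ consist only of the lower cell of column $12$. For $j\ge2$, we set
$$W_{j+1}=\mathrm{Link}\cdot G_0\cdot G_1\cdots G_{j-3}\cdot \mathrm{Road}(w_{j-1}-60)\cdot W_j,$$
where
$$G_i=\mathrm{Road}(w_i-60)\cdot W_i.$$
There is no factor $G_i$ when $j=2$.

The width of $G_i$ is $w_{i+2}-w_{i+1}$. Hence $G_i$ starts at abscissa $w_{i+1}$, the last road starts at $w_{j-1}$, and the total width is $2w_{j-1}-60+w_j=w_{j+1}$. In every wall, the lower cell of column $12$ is called the **guard**.

Informally, the link makes NN skip the island. The assignment layer would like to turn back and collect the island while it is still close, using points left behind as stepping stones. Each $G_i$ prevents this by forcing NN to visit all points of its road before moving on.

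### 3.2 Crossing a Wall

A finite set $P$ in the strip **fills** $W_j$ if every point of $P$ with $0<x<w_j$ lies in a cell of $W_j$, and every cell of $W_j$ meets $P$. The rest of $P$ is arbitrary. We say that a point is *on the left* if $x\le0$ and *on the right* if $x\ge w_j$.

**Lemma 1.** *Let $P$ fill $W_j$, and consider a greedy ordering of $P$ that starts on the left.*

1. *The first visited point with $x>0$ is in the guard.*
2. *From that point on, all points of the wall are visited consecutively, and the last of them has $x\le16$.*
3. *If $j\ge3$, some step between two points of the wall has length at least $w_j/4$.*

*Proof.* Let $p$ be on the left, and put $z=12-x(p)\ge12$. The squared distance from $p$ to a point of the guard is at most $(z+1)^2+49$. Every other point with $x>0$ has $x\ge15$, so its squared distance from $p$ is at least $(z+3)^2$. Since $4z+8>49$, statement 1 follows.

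For $j\le2$, the guard has diameter $\sqrt2$ and is at distance at least $12$ from all other points, which gives statement 2. Now let $j\ge2$, assume the lemma for $W_0,\dots,W_j$, and consider $W_{j+1}$.

*The link.* A lower cell of the link is at distance at least $2>\sqrt2$ from all other points. Once entered, it is therefore finished before it is left.

Suppose that the lower cells up to column $c$ have just been finished. The lower cell of column $c+3$ contains a point at distance at most $\sqrt{17}<5$. The island, the points on the left, and the points in columns $c+6$ and beyond are all at distance at least $5$. So the ordering visits the lower cells of the link one after another and then enters the first road. The island is still unvisited.

*One stage.* The rest of $W_{j+1}$ is a sequence of *stages*. Each is a road of width $r\ge30$, starting at some abscissa $a$, followed by a wall $W_i$ with $i\le j$. By construction, every stage satisfies
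$$r\le a-60\qquad\text{and}\qquad r\le w_i-60. \tag{2}$$

Suppose that the ordering has just entered the road of a stage, that it has visited no other point with $x>a$, and that all unvisited points with $x\le a$ have $x\le16$. This holds for the first stage. Let $Z$ be the region $a<x\le a+r+16$, which contains the road and the guard of $W_i$. We claim that the whole stage is visited next, and that its last visited point lies in $Z$.

By (1), two points of $Z$ are at distance at most $r+23$. By (2), a point of $Z$ is at distance at least $r+44$ from every point with $x\le16$ and from every point beyond the stage. Hence the ordering cannot leave the stage from a point of $Z$ while $Z$ contains an unvisited point.

The guard of $W_i$ lies in $Z$, so the ordering stays in the road until it enters $W_i$. Apply the induction hypothesis to the current point together with the unvisited points. All of $W_i$ is then visited consecutively, ending in $Z$. The remaining points of the stage are in the road, hence in $Z$, and they are visited next. This proves the claim.

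*Between two stages.* Suppose that the stage just finished is $G_i$, and let $p$ be its last point. Here $a=w_{i+1}$, the next road starts at $2a-30$, and $x(p)>a$. The first cell of that road contains a point at distance at most
$$(2a-29-x(p))+7<a-22.$$
The points with $x\le16$ are at distance more than $a-16$. The next point therefore satisfies $2a-30<x\le2a-22$, so it lies in the next road. The assumptions of the claim thus hold for the next stage.

*The island.* In the last stage, $a=w_{j-1}$ and $a+r=w_j-30$. Its last point $p$ satisfies
$$w_{j-1}<x(p)\le w_j-14.$$
The points of the island are at distance at most $x(p)-8\le w_j-22$ from $p$. The points on the left are at distance at least $x(p)$. The points on the right are at distance at least $w_{j+1}-x(p)\ge w_j-16$.

So the next step goes to the island, which is then finished. This proves statement 2. That step has length at least $w_{j-1}-16$, which exceeds $w_{j+1}/4=w_{j-1}-22.5$. This proves statement 3. ∎

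### 3.3 Counting the Defects

Call a column **empty** if it contains no cell, and let $e_j$ be the number of empty columns of $W_j$.

**Lemma 2.** *For all $j$, $e_j\le110\,\varphi^j$.*

*Proof.* The bound holds for $e_0=89$, $e_1=149$ and $e_2=269$. The link has $104$ empty columns and roads have none. Since $\sum_{i=0}^{j-3}\varphi^i=\varphi^{j-1}-\varphi$, for $j\ge2$ we get
$$e_{j+1}=104+\sum_{i=0}^{j-3}e_i+e_j\le104+110(\varphi^{j-1}-\varphi+\varphi^j)\le110\,\varphi^{j+1}.\qquad ∎$$

## 4 Bounding All Methods for the Assignment Layer

A single wall can be defeated by omitting everything in one of its cells. We now nest walls inside each other, so that defeating most of them requires omitting almost all packages.

### 4.1 The Point Set

Fix $k\ge3$, and put $w=w_k$ and $L=4w\ge2040$. Start with the pattern $\mathrm{Road}(w)\cdot W_k$. It has $e_k\le w$ empty columns. It has at most $e_k$ upper cells, since each of them belongs to its own link. Add upper cells above the initial road until there are exactly $e_k$ upper cells.

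Let $\Pi$ be this pattern followed by its mirror image. Then $\Pi$ has width $L$ and exactly $L$ cells. It has $2e_k$ upper cells and $2e_k$ empty columns, and every other column has a lower cell. Since $240\cdot2^k\le L\le256\cdot2^k$, Lemma 2 gives
$$\frac{2e_k}{L}\le\Big(\frac\varphi2\Big)^k=2^{-\kappa k}\le\Big(\frac{256}{L}\Big)^{\kappa}\le6L^{-\kappa}. \tag{3}$$

Identify each cell with its lower left corner, and define
$$X_0=\{(\tfrac12,0)\},\qquad X_{h+1}=\bigcup_{u\in\Pi}\big(X_h+L^hu\big).$$
The set $X_h$ has $L^h$ points and lies in the square $(0,L^h)\times[0,L^h]$.

Fix $H\ge1$, let $n=L^H$, and place the hub at the origin. The translates of $X_h$ occurring in the construction of $X_H$ are the **blocks** of level $h$. A block $K$ of level $h\ge1$ consists of $L$ blocks of level $h-1$, its **children**. The side of its square equals its cardinality $|K|$.

**Lemma 3.** *There is a route through all of $X_H$ of length at most $2n(1+42HL^{-\kappa})$.*

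*Proof.* We build a connected union of segments, of total length $t_h$, that contains $X_h$ and the bottom side of its square. For $h=0$ the bottom side suffices, so $t_0=1$.

For $X_{h+1}$, take the networks of the $L$ children. Add the bottom side of each empty column, of length $L^h$. Join each upper child to the bottom by a vertical segment of length $6L^h$. Then
$$t_{h+1}\le Lt_h+14e_kL^h.$$
By (3), $t_H\le n(1+42HL^{-\kappa})$. The network contains the hub. Traversing it twice and taking shortcuts gives the route. ∎

### 4.2 Length of an NN Route

Consider an NN route $p_0,p_1,\dots,p_s,p_0$, where $p_0$ is the hub and $S=\{p_1,\dots,p_s\}\subseteq X_H$. A block of level at least $1$ is **full** if each of its children meets $S$.

**Lemma 4.** *For every full block $K$, some step with an endpoint in $K$ has length at least $|K|/16$.*

*Proof.* Translate and rescale so that the children of $K$ lie in the cells of $\Pi$. Suppose that every step with an endpoint in $K$ is shorter than $L/16=w/4$. Call a point of $K$ *central* if $w<x<3w$. The central points are exactly those of the two walls.

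Every point $q$ outside $K$ is at distance at least $w$ from the central points. If $q$ is the hub, this holds because $x(q)\le0$. Otherwise, consider the smallest block containing both $q$ and $K$. They lie in different children of it. If these children are in different columns, then $x(q)\notin(0,L)$. If they are in the same column, their vertical distance is at least $5L$.

Consequently, a step with a central endpoint has both endpoints in $K$.

Let $p_{i+1}$ be the first central point of the route. Then $p_i$ belongs to $K$ and is not central. Since $\Pi$ is symmetric and Lemma 1 allows arbitrary cell contents, we may assume that $x(p_i)\le w$. Put
$$P=K\cap\{p_i,\dots,p_s\}.$$
As $K$ is full and no central point precedes $p_{i+1}$, the set $P$ fills the left wall.

The part of the route from $p_i$ until it first leaves $K$ is the beginning of a greedy ordering of $P$. By Lemma 1, this ordering visits the whole left wall consecutively, starting from $p_{i+1}$. The route cannot leave $K$ from a central point, so it follows the ordering through the whole wall. By statement 3 of Lemma 1, it makes a step of length at least $w/4$ in $K$, a contradiction. ∎

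**Lemma 5.** *Every NN route through $s\ge1$ points of $X_H$ has length at least*
$$\frac{s}{33}\Big(H-L\ln\frac ns\Big).$$

*Proof.* Choose a uniformly random point of $S$, and let $K_h$ be the block of level $h$ containing it. Given $K_h$, the block $K_{h-1}$ takes at most $L$ values, and at most $L-1$ values if $K_h$ is not full. Since $\ln(L-1)\le\ln L-1/L$, the chain rule for entropy gives
$$\ln s=\sum_{h=1}^H\operatorname{Ent}(K_{h-1}\mid K_h)\le \ln n-\frac1L\sum_{h=1}^H\Pr[K_h\text{ is not full}].$$
It follows that
$$\sum_{K\text{ full}}|K|\ \ge\sum_{K\text{ full}}|K\cap S|\ =\ s\sum_{h=1}^H\Pr[K_h\text{ is full}]\ \ge\ s\Big(H-L\ln\frac ns\Big).$$

Charge $|K|$ to the step that Lemma 4 provides for $K$. A step of length $\ell$ is charged only by blocks of size at most $16\ell$ that contain one of its two endpoints. The blocks containing a given point have distinct powers of $L$ as sizes. The step therefore receives at most
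$$2\cdot16\ell\cdot\frac{L}{L-1}\le33\ell.$$
Summing over the steps proves the lemma. ∎

### 4.3 Delivering under a Quota

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $d\ge2$, there is an MFVA instance in the Euclidean plane with $d$ unit packages, $m$ vehicles of capacity $d$ and emission factor $1$, and a quota $Q$, with the following properties.*

1. *All packages can be delivered with emission at most $Q$.*
2. *For every $\alpha\ge1$, every NN routing with emission at most $\alpha Q$ delivers at most*
$$C\alpha\,d\,\Big(\frac{\ln(2m)}{\ln d}\Big)^{0.3}$$
*packages.*

*Proof.* For each $k\ge3$, take $H=\lceil2L\ln(mL)\rceil$. Since $\ln(mL)\le2\ln(2m)\ln L$, the size $n=L^H$ satisfies
$$\ln n\le6L(\ln L)^2\ln(2m). \tag{4}$$
If $n>d$ already for $k=3$, then $\ln d/\ln(2m)$ is bounded by an absolute constant, and the theorem is trivial for $C$ large enough.

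Otherwise, take the largest $k$ with $n\le d$. Increasing $k$ by one at most doubles $L$, so (4) gives $\ln d\le12L(\ln 2L)^2\ln(2m)$. As $\kappa>0.3$, we obtain
$$L^{-\kappa}=O\Big(\big(\ln(2m)/\ln d\big)^{0.3}\Big), \tag{5}$$
with an absolute implied constant.

Place the $d$ destinations on $X_H$, with at most $\lceil d/n\rceil\le2d/n$ at each point. Set
$$Q=86\,nHL^{-\kappa}.$$
Since $H\ge L^\kappa$, property 1 follows from Lemma 3.

Now consider an NN routing with emission at most $\alpha Q$. An NN route serves its destinations at a common location consecutively, so it induces an NN route of the same length on distinct points of $X_H$. Let $s_v$ be the number of points visited by vehicle $v$, and let $\sigma=\sum_vs_v$.

Suppose that $\sigma\ge n/L$. By Lemma 5 and the concavity of $s\mapsto s\ln(n/s)$,
$$\alpha Q\ \ge\ \sum_v\frac{s_v}{33}\Big(H-L\ln\frac n{s_v}\Big)\ \ge\ \frac{\sigma}{33}\Big(H-L\ln\frac{mn}{\sigma}\Big)\ \ge\ \frac{\sigma H}{66},$$
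where a vehicle with $s_v=0$ contributes zero. Hence
$$\sigma\le5676\,\alpha\,nL^{-\kappa}. \tag{6}$$
This bound also holds if $\sigma<n/L$. The routing delivers at most $2d\sigma/n$ packages, so (5) and (6) give property 2. ∎

For fixed $m$, the optimum thus omits nothing, while every assignment routed by NN omits all but a vanishing fraction of the packages. The same holds when $m=d^{o(1)}$.

### 4.4 Omitting Few Packages

With fewer levels, the same construction nearly recovers the full logarithmic ratio of NN.

**Theorem 2.** *There is a constant $c>0$ such that, for infinitely many $d$, there are a hub and $d$ distinct points in the Euclidean plane with the following property. Every NN route that omits at most $d/(\ln d)^{2.3}$ of the points is at least $c\ln d/\ln\ln d$ times longer than a shortest route through all of them.*

*Proof.* Take $H=\lfloor L^\kappa\rfloor$ and $d=n=L^H$. By Lemma 3, a shortest route through all points has length at most $86d$.

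Suppose that an NN route visits $s\ge d\,(1-H/(4L))$ points. Then $s\ge3d/4$ and $\ln(d/s)\le H/(2L)$. By Lemma 5, its length is at least $dH/88$.

As $k$ grows, $\ln d=H\ln L=\Theta(H\ln H)$, so $H=\Theta(\ln d/\ln\ln d)$. Moreover $H/(4L)=\Theta(H^{1-1/\kappa})$, with $H\le\ln d$ and $1/\kappa-1<2.28$. Hence $H/(4L)\ge(\ln d)^{-2.3}$ for large $k$, which completes the proof. ∎

## 5 Discussion

We bounded what any assignment method can achieve with the NN routing layer. The bound applies to `VA-SA`, EXP3 and LRI, and equally to exhaustive search.

The loss comes from the routing layer. On the instances of Theorem 1, doubling a minimum spanning tree delivers every package with quota $2Q$. Appendix A gives a guarantee for the best assignment, and extends the lower bound to the mixed fleet used in the experiments of [7].

Our results are asymptotic and their constants are large, so they do not contradict the good performance observed on a hundred destinations. NN is also known to behave much better on random points [2]. We prove nothing about the methods of [7] whose routes are improved by guided local search.

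The exact exponent remains open. With a fixed fleet size and a doubled quota, the worst-case delivered fraction lies between $\Omega(1/\log d)$ and $O((\log d)^{-0.3})$.

## Appendix A. Quality of the Best Assignment as a Heuristic for MFVA

### A.1 A Guarantee in Every Metric

The following is a simple consequence of the upper bound of [9].

**Theorem 3.** *Consider an instance with $d\ge2$ unit packages in a symmetric metric, and any fleet. Suppose that some routing delivers $s$ packages with emission at most $Q$. Then there is an assignment for which NN, with any tie-breaking, delivers at least $s/(\lceil\log_2d\rceil+1)$ packages with emission at most $2Q$.*

*Proof.* Put $g=\lceil\log_2d\rceil+1$, and consider a route of length $\ell$ in the given routing. Divide it, as a closed curve, into $g$ arcs of length $\ell/g$. Assign to its vehicle only the set $A$ of packages on the most populated arc. This keeps at least a $1/g$ fraction of its packages and respects its capacity.

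The set $A$ has a tour of length at most $2\ell/g$. By [9], a greedy path through $A$, from any starting point in $A$, has length at most $(g/2)(2\ell/g)=\ell$. Every point of $A$ is within $\ell/2$ of the hub, so the NN route has length at most $2\ell$. Summing over the vehicles, weighted by their emission factors, gives the result. ∎

### A.2 A Fleet with Electric, Hybrid and Diesel Vehicles

The experiments of [7] use four vehicles of equal capacity, with emission factors $0$, $0.15$, $0.3$ and $0.3$. In the worst case, the three polluting vehicles contribute almost nothing under NN routing.

**Corollary 1.** *For this fleet with capacities $d/4$, and for infinitely many $d$, there is a planar instance with $d$ unit packages that can all be delivered within the quota, while every NN routing within the quota delivers at most $d/4+O(d/(\log d)^{0.3})$ packages.*

*Proof.* Use the point set from the proof of Theorem 1 with $m=3$ and $d=n=L^H$, which is divisible by $4$. Let $Q=86\,dHL^{-\kappa}$ as in that proof.

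Cut the route of Lemma 3 into four consecutive groups of $d/4$ destinations. Every destination is within $2d$ of the hub, so the four resulting routes have total length at most $Q+16d\le2Q$. All packages can therefore be delivered within the quota $0.6\,Q$.

In an NN routing respecting this quota, the three polluting vehicles travel at most $4Q$ in total. By (5) and (6) with $\alpha=4$, they deliver $O(d/(\log d)^{0.3})$ packages. The electric vehicle delivers at most $d/4$. ∎
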